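# Epistemic Syllogistic without Seriality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang axiomatized the *de re* syllogistic with nested knowledge over T, S4 and S5, and suggested a further rule for non-serial frames. We determine how far such results extend in the modal cube. For finitely many agents, a finite system of syllogistic rules, allowing reductio and rules restricted to theorems, exists exactly when the frames are serial, or there is one agent and the frames are symmetric or Euclidean. Dropping seriality also raises the complexity. Entailment over S5 is in polynomial time. Over KB4, which is S5 without seriality, the validity of a *single sentence with one predicate* is PSPACE-complete for three or more agents. The same holds over KB for two or more agents. Entailment is $\Pi^p_2$-complete over K and, for two or more agents, over K4, K5 and K45.

## 1 Introduction

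Aristotle's modal syllogistic can be read as a small fragment of first-order modal logic. Following this reading and the natural logic program, Li and Wang [12] introduced *epistemic syllogistic*. Its sentences say that all or some $g$ are $h$, where $g$ and $h$ are built from predicates by negation and knowledge operators. They proved completeness over T, S4 and S5, and indicated how to treat consistent belief.

In all these cases every agent considers some world possible. This assumption, seriality, fails for agents with inconsistent beliefs. It also fails for processes that may crash, whose epistemic logic is based on KB4 [4]. For non-serial frames, the conclusion of [12] suggests a rule expressing that the current world has no successor. Now consider the following inference, with $\Box$ for belief:

$$\frac{\text{Some }\Box\Box A\text{ is }\Box\Box\neg A}{\text{All }B\text{ are }\Box\Box C}$$

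It is valid, since the premise implies that no world lies two steps away. Over K, the suggested rule does not yield it, and we show that no finite set of rules yields all valid inferences. The table summarizes our results for a fixed number $n\ge1$ of agents.

| Frames | Finite axiomatization | Entailment |
|---|---|---|
| the nine serial classes | yes | in P for S5 |
| K | no | $\Pi^p_2$-complete |
| K4 | no | $\Pi^p_2$-complete for $n\ge2$ |
| K5, K45 | iff $n=1$ | $\Pi^p_2$-complete for $n\ge2$ |
| KB | iff $n=1$ | PSPACE-complete for $n\ge2$ |
| KB4 | iff $n=1$ | PSPACE-complete for $n\ge3$ |

The PSPACE bounds already hold for deciding whether a string $u$ of boxes and diamonds is *factive*, that is, whether $up\to p$ is valid. This problem is also PSPACE-complete in the minimal tense logic. In these logics, one string of unary operators is thus as hard to reason about as the full propositional modal language.

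The closest work on complexity concerns formulas built from literals, $\wedge$, $\Box$ and $\Diamond$. Their satisfiability over K is coNP-complete [2, 16]. Hemaspaandra [7] showed that it is in P over serial frames, and PSPACE-complete when worlds have at most two successors. Our PSPACE bound uses neither conjunction nor bounded branching, while our $\Pi^p_2$ bound builds on the construction of [2]. The non-existence of finite syllogistic systems has been proved for languages with verbs or counting [10, 14, 15]. Here we must also deal with rules restricted to theorems, for which we use a pigeonhole argument.

Section 2 contains the preliminaries, and Section 3 settles finite axiomatizability. Sections 4 and 5 prove the PSPACE and $\Pi^p_2$ bounds. The last section lists the remaining questions.

## 2 Preliminaries

Fix agents $I=\{0,\dots,n-1\}$ and a countably infinite set of predicates. We use the language $\mathsf L_{NES}$ of [12], writing $\Box_i$ for $\mathsf K_i$ and $\Diamond_i$ for $\neg\Box_i\neg$.

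**Definition 1 (Language).** With $A$ ranging over predicates, formulas and terms are given by
$$\varphi::=\mathsf{All}(g,g)\mid\mathsf{Some}(g,g),\qquad g::=A\mid\neg g\mid\Box_i g.$$
Put $\neg\mathsf{All}(g,h)=\mathsf{Some}(g,\neg h)$ and $\neg\mathsf{Some}(g,h)=\mathsf{All}(g,\neg h)$.

We identify terms that differ by double negations. Every term then has the form $uA$ or $u\neg A$, where $u$ is a *modality*, a string of boxes and diamonds. An *$i$-term* is one that begins with $\Box_i$ or $\Diamond_i$.

**Definition 2 (Semantics).** A model consists of a frame $(W,(R_i)_{i\in I})$, a non-empty domain $D$, and an extension $\rho_w(A)\subseteq D$ for each world $w$ and predicate $A$. Put
$$\rho_w(\neg g)=D\setminus\rho_w(g),\qquad \rho_w(\Box_ig)=\{x\in D: x\in\rho_v(g)\text{ whenever }wR_iv\}.$$
At $w$, $\mathsf{All}(g,h)$ holds if $\rho_w(g)\subseteq\rho_w(h)$, and $\mathsf{Some}(g,h)$ holds if $\rho_w(g)\cap\rho_w(h)\ne\emptyset$. Entailment is truth preservation at all pointed models over a given class of frames.

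Once an object is fixed, terms behave as propositional modal formulas. For a sequence $\pi$ of agents, $\Box_\pi$ and $\Diamond_\pi$ are the corresponding strings of operators, and $R_\pi$ is the composite relation.

Let $L$ be a subset of the conditions $\mathsf D$ (serial), $\mathsf T$ (reflexive), $\mathsf B$ (symmetric), $\mathsf 4$ (transitive) and $\mathsf 5$ (Euclidean), imposed on every $R_i$. This gives the fifteen classes of the *modal cube*. Call $L$ *serial* if it contains $\mathsf D$ or $\mathsf T$. The other six classes are K, K4, K5, K45, KB and KB4. Each of them contains all KB4 frames.

**Lemma 3 (Grounding).** *Let $\Sigma$ be finite, with existential formulas $\mathsf{Some}(g_j,h_j)$ for $1\le j\le m$. Write $g^j$ for $g$ with each predicate $A$ replaced by a letter $A^j$. Then $\Sigma$ is satisfiable on the same frames as the modal formula*
$$\Sigma^*=\bigwedge_{1\le j\le m}(g_j^j\wedge h_j^j)\ \wedge\bigwedge_{0\le j\le m}\ \bigwedge_{\mathsf{All}(g,h)\in\Sigma}(g^j\to h^j).$$

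*Proof.* Given a model of $\Sigma$, let $A^j$ describe a witness of the $j$th existential formula, and let $A^0$ describe any object. Conversely, take the domain $\{0,\dots,m\}$. ∎

**Lemma 4 (Product).** *Let $L$ be serial and $D\neq\emptyset$. For each $x\in D$ let $\mathcal M_x,w_x$ be a pointed $L$-model with one object. There is a pointed $L$-model with domain $D$ in which each $x$ satisfies exactly the terms true at $\mathcal M_x,w_x$.*

*Proof.* Take the product of the frames, with componentwise relations, and interpret predicates on $x$ by the $x$th component. Products preserve the five conditions. Each projection is a bounded morphism, because the other factors are serial. ∎

The following notion covers the systems for $\mathsf L_{NES}$ in [12].

**Definition 5 (Proof systems).** A *rule* is a triple $(\Theta,\Phi,\psi)$, where $\Theta$ and $\Phi$ are finite sets of formulas and $\psi$ is a formula. Its *instances* arise by substituting terms for predicates. A set of rules generates the least relation $\vdash$ such that:

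1. $\Sigma\vdash\varphi$ if $\varphi\in\Sigma$.
2. $\Sigma\vdash\psi$ if $(\Theta,\Phi,\psi)$ is an instance, $\emptyset\vdash\theta$ for all $\theta\in\Theta$, and $\Sigma\vdash\varphi$ for all $\varphi\in\Phi$.
3. (RAA) $\Sigma\vdash\neg\varphi$ if $\Sigma\cup\{\varphi\}$ derives a formula and its negation.

The rules *axiomatize* a frame class if $\vdash$ agrees with entailment for all finite $\Sigma$.

## 3 Finite Axiomatizability

### 3.1 Completeness

We first find the cases in which the method of [12] succeeds. Let $\mathbb S_L$ have the axiom $\mathsf{All}(g,g)$ and the following rules, all from [12]:

- Barbara: from $\mathsf{All}(g,h)$ and $\mathsf{All}(h,t)$ infer $\mathsf{All}(g,t)$.
- Conversion and Existence: from $\mathsf{Some}(g,h)$ infer $\mathsf{Some}(h,g)$ and $\mathsf{Some}(g,g)$.
- Non-emptiness: from $\mathsf{All}(g,\neg g)$ infer $\mathsf{Some}(\neg g,\neg g)$.
- K: from the *theorem* $\mathsf{All}(g,h)$ infer $\mathsf{All}(\Box_ig,\Box_ih)$.
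- E, the rule suggested for non-serial frames: from $\mathsf{Some}(\Box_ig,\Box_i\neg g)$ infer $\mathsf{All}(h,\Box_it)$.

It also has the axioms for the conditions in $L$:
$$\begin{array}{lll}
\mathsf D:\mathsf{All}(\Box_ig,\Diamond_ig)&\mathsf T:\mathsf{All}(\Box_ig,g)&\mathsf B:\mathsf{All}(g,\Box_i\Diamond_ig)\\
\mathsf 4:\mathsf{All}(\Box_ig,\Box_i\Box_ig)&\mathsf 5:\mathsf{All}(\Diamond_ig,\Box_i\Diamond_ig).
\end{array}$$

The next definition and lemma are essentially those of Moss [13] and of [12].

**Definition 6 (Type).** An *order* on a negation-closed set of terms is a preorder $\le$ such that $g\le h$ implies $\neg h\le\neg g$, and no $g$ has $g\le\neg g\le g$. A set is *coherent* if it has no members $g,h$, possibly equal, with $g\le\neg h$. A *type* is a coherent set containing $g$ or $\neg g$ for each term $g$ of the underlying set.

Types are upward closed and never contain both $g$ and $\neg g$.

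**Lemma 7 (Witness Lemma).** *Every coherent set extends to a type.*

*Proof.* Let $Y$ be a maximal coherent extension, and suppose $g,\neg g\notin Y$. Then $y\le\neg g$ for some $y\in Y\cup\{g\}$, and $y'\le g$ for some $y'\in Y\cup\{\neg g\}$. If $y,y'\in Y$, then $y\le\neg g\le\neg y'$. If $y=g$ and $y'\in Y$, then $y'\le g\le\neg g\le\neg y'$, and the case $y\in Y$, $y'=\neg g$ is symmetric. These cases contradict coherence. In the last case $g\le\neg g\le g$, which is excluded. ∎

For serial $L$, let $\le_L$ be the least preorder with $ug\le_L uh$ whenever $u$ is a modality and $\mathsf{All}(g,h)$ or $\mathsf{All}(\neg h,\neg g)$ is an instance of an axiom for $L$. It is reversed by negation, is preserved by prefixing operators, and satisfies $\Box_ig\le_L\Diamond_ig$. It is sound on a reflexive point, where each term is equivalent to its final literal. Hence $g\not\le_L\neg g$ for all $g$, and $\le_L$ is an order.

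**Lemma 8 (Realization).** *For serial $L$, each $\le_L$-type is the set of true terms of some pointed one-object $L$-model.*

*Proof.* Take the types as worlds. Let $A$ hold at $X$ iff $A\in X$, and let $XR_iY$ iff $X_i\subseteq Y$, where $X_i=\{g:\Box_ig\in X\}$.

The set $X_i$ is coherent, since $g\le_L\neg h$ gives $\Box_ig\le_L\Box_i\neg h\le_L\neg\Box_ih$. If $\Diamond_it\in X$, then $X_i\cup\{t\}$ is coherent too, since $g\le_L\neg t$ gives $\Box_ig\le_L\neg\Diamond_it$. By Lemma 7, $R_i$ is serial and every diamond has a witness. By induction on terms, $X$ satisfies exactly its members.

Axioms $\mathsf T$ and $\mathsf 4$ give reflexivity and transitivity directly. For the other two, suppose $XR_iY$ and $\Box_ig\in Y$, so that $\Box_i\Diamond_i\neg g\notin X$. With $\mathsf B$ this gives $g\in X$, so $YR_iX$. With $\mathsf 5$ it gives $\Box_ig\in X$, so $YR_iZ$ whenever $XR_iZ$. ∎

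**Theorem 9 (Completeness).** *$\mathbb S_L$ is sound and strongly complete if $L$ is serial, or if $n=1$ and $L$ contains $\mathsf B$ or $\mathsf 5$.*

*Proof.* Soundness is immediate. By RAA it suffices to satisfy each maximal consistent set $\Delta$. Put $g\le_\Delta h$ iff $\mathsf{All}(g,h)\in\Delta$. This is a preorder by the identity axiom and Barbara, and an order by Conversion and Non-emptiness. If $\mathsf{Some}(g,h)\in\Delta$, then $\{g,h\}$ is coherent by Conversion and Existence. By Lemma 7, $\Delta$ therefore holds in any pointed model whose objects realize exactly the $\le_\Delta$-types.

Theorems are closed under contraposition. Together with K, this shows that a theorem $\mathsf{All}(g,h)$ yields the theorems $\mathsf{All}(ug,uh)$. For serial $L$ we obtain ${\le_L}\subseteq{\le_\Delta}$, and Lemmas 8 and 4 provide the model.

Now let $n=1$, and let $L$ be non-serial and contain $\mathsf B$ or $\mathsf 5$. Call $\Delta$ *dead* if it contains some $\mathsf{Some}(\Box g,\Box\neg g)$, and *live* otherwise. A live set contains every instance of $\mathsf D$, so it satisfies
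$$\Box\Box g\le_\Delta\Diamond\Box g\le_\Delta\Box g\le_\Delta\Diamond g\le_\Delta\Box\Diamond g\quad\text{if }\mathsf 5\in L,$$
$$\Box\Box g\le_\Delta\Diamond\Box g\le_\Delta g\le_\Delta\Box\Diamond g\quad\text{if }\mathsf B\in L.$$
A dead set contains $\mathsf{All}(\Box\Box g,\Box\Diamond g)$ by E. This formula thus belongs to every maximal consistent set, and is a theorem. By contraposition and K, so is $\mathsf{All}(u\Box g,u\Diamond g)$ for every non-empty $u$.

For live $\Delta$ it follows that ${\le_{L\cup\{\mathsf D\}}}\subseteq{\le_\Delta}$, and we finish as before. For dead $\Delta$, rule E gives $\neg\Box g\le_\Delta\Box g$, so every type contains every term $\Box g$. All types are then realized at one world without successors, and that frame is an $L$-frame. ∎

### 3.2 The Lower Bound

We first check that $\mathbb S_{\mathrm K}$ misses the inference in the introduction. Use one object. Evaluate terms built on $A$ at the root of the frame $0\to1$. Evaluate all other terms at a reflexive point where $B$ is true and $C$ is false. Both points have successors, so the premise of E is never true. The two terms in a valid conclusion of K share their predicate, so that conclusion is true. The other rules and RAA preserve truth as well. Yet the premise of our inference is true and its conclusion is false.

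The general argument likewise evaluates different predicates on different frames.

**Definition 10 (Profile).** The *profile* of a pointed frame with point $w$ is the set of pairs $(\pi,i)$ such that every $R_\pi$-successor of $w$ has an $R_i$-successor.

**Theorem 11 (Finitely Many Profiles).** *Let $\mathcal F$ be any class of frames that contains a serial frame. If finitely many rules axiomatize $\mathcal F$, then its pointed frames have only finitely many profiles.*

*Proof.* First, the two terms of a valid formula are built on the same predicate. Otherwise, take a serial frame, one object, and world-independent predicates. Each term is then equivalent to its final literal, so we can make the first term true and the second false.

For a pointed frame $\mathfrak p$, let $[g]_{\mathfrak p}$ be the truth value of $g$ at its point when there is one object and every predicate is true everywhere.

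Let $r=(\Theta,\Phi,\psi)$ be a rule and $V$ a set of predicates occurring in it. The *$V$-terms* of $r$ are the arguments of its formulas that are built on predicates in $V$. Let $\Theta_V$ consist of the members of $\Theta$ whose arguments are both $V$-terms. An *$(r,V)$-pattern* of $\mathfrak p$ is a function $g\mapsto[g\tau]_{\mathfrak p}$ on the $V$-terms, where $\tau$ is any substitution making all members of $\Theta_V$ valid over $\mathcal F$.

There are finitely many pairs $(r,V)$, and finitely many possible sets of patterns for each. If there are infinitely many profiles, some $\mathfrak p,\mathfrak q$ therefore have different profiles but the same patterns for all $(r,V)$. Say $(\pi,i)$ is in the profile of $\mathfrak p$ only.

Fix distinct predicates $A,B$. Put $\nu(g)=[g]_{\mathfrak p}$ if $g$ is built on $A$, and $\nu(g)=[g]_{\mathfrak q}$ otherwise. Call $\mathsf{All}(g,h)$ *$\nu$-true* if $\nu(g)\le\nu(h)$, and call $\mathsf{Some}(g,h)$ *$\nu$-true* if $\nu(g)=\nu(h)=1$. Exactly one of $\varphi,\neg\varphi$ is $\nu$-true, so RAA preserves $\nu$-truth. We show that the rules do too.

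Consider an application of $r$ with substitution $\sigma$. By soundness, all members of $\Theta\sigma$ are valid. Let $V$ contain the predicates of $r$ whose images are not built on $A$. By the first paragraph, no member of $\Theta$ mixes a $V$-term with a term outside $V$.

The function $g\mapsto[g\sigma]_{\mathfrak q}$ on $V$-terms is a pattern of $\mathfrak q$. It is therefore a pattern of $\mathfrak p$, witnessed by some $\tau$. Let $\sigma'$ agree with $\tau$ on $V$ and with $\sigma$ elsewhere. All members of $\Theta\sigma'$ are valid, and
$$[g\sigma']_{\mathfrak p}=\nu(g\sigma)\quad\text{for every argument }g\text{ of a formula of }r.$$
By completeness the members of $\Theta\sigma'$ are theorems, so $\Phi\sigma'\vdash\psi\sigma'$. By soundness, $\Phi\sigma'$ entails $\psi\sigma'$. Applying this entailment in our model on $\mathfrak p$ shows that $\psi\sigma$ is $\nu$-true whenever all of $\Phi\sigma$ is.

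Thus derivations preserve $\nu$-truth. However, on every frame,
$$\mathsf{Some}(\Box_\pi\Diamond_iA,\Box_\pi\Diamond_iA)\ \models\ \mathsf{All}(\Box_\pi\Box_iB,\Box_\pi\Diamond_iB).$$
The premise is $\nu$-true and the conclusion is not. This contradicts completeness. ∎

**Theorem 12 (Classification).** *A class of the modal cube with $n\geq1$ agents is axiomatized by finitely many rules iff it is serial, or $n=1$ and it is one of K5, K45, KB and KB4.*

*Proof.* Theorem 9 gives the positive cases. In the other cases we exhibit infinitely many profiles and apply Theorem 11. We use worlds $0,\dots,m$, where $m\ge1$, with point $0$.

For one-agent K and K4, take the relation $<$. For $k\ge1$, the formula $\Box^k\Diamond\top$ holds at $0$ iff $k>m$, so the profiles differ.

For $n\ge2$, partition the worlds into $\{0,1\},\{2,3\},\dots$ for agent $0$, and into $\{0\},\{1,2\},\dots$ for agent $1$. Exactly one partition has the class $\{m\}$. Delete that class, and give any further agents the identity relation. This is a KB4 frame, so it belongs to all six non-serial classes. The shortest $\pi$ for which some $(\pi,i)$ is missing from the profile has length $m$. ∎

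## 4 Symmetric Frames

Adding seriality to KB4 gives S5, where reasoning is easy.

**Proposition 13.** *Entailment over S5 is decidable in polynomial time.*

*Proof.* We decide the satisfiability of a finite $\Sigma$. Let $\mathcal T$ consist of the suffixes of its terms and their negations. Let $\le$ be the least preorder on $\mathcal T$, reversed by negation, such that for each $\Box_ig\in\mathcal T$:

- $\Box_ig\le g$;
- if $h\in\mathcal T$ is an $i$-term and $h\le g$, then $h\le\Box_ig$.

This preorder is computable in polynomial time and is sound for S5. In particular $g\not\le\neg g$ for all $g$, so it is an order.

Take its types as worlds, related by $R_i$ when they contain the same $i$-terms. The first clause verifies boxes. If $\Diamond_ig\in X$, the second clause shows that $g$ together with the $i$-terms of $X$ is coherent, so Lemma 7 supplies a witness. Hence the types are exactly the subsets of $\mathcal T$ realized by objects in S5 models.

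By Lemma 4, $\Sigma$ is satisfiable iff some type respects its universal formulas and, for each $\mathsf{Some}(g,h)\in\Sigma$, some such type contains $g$ and $h$. These are instances of 2-SAT. ∎

Without seriality, the existence of a successor can store one bit. On symmetric frames a modality can write or read this bit and then return. We develop the idea first with many relations, and then reduce their number.

### 4.1 A Quantified Boolean Formula in One Modality

A *labelled structure* has a set $V$ of points and a relation $S_a$ for each of finitely many labels $a$. We use $[a]$ and $\langle a\rangle$ for $S_a$, and $[a^-]$ for its converse. A point is *marked $a$* if it has an $S_a$-successor. Define
$$\mathsf{put}(a)=\langle a\rangle[a^-],\qquad\mathsf{test}(a)=[a][a^-].$$
In every structure, at every point:

- $\mathsf{put}(a)\varphi$ implies that the point is marked $a$ and satisfies $\varphi$;
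- $\mathsf{test}(a)\varphi$ implies that the point satisfies $\varphi$ if it is marked $a$.

Both implications are equivalences when no point has two $S_a$-predecessors.

As in Ladner's reduction [11], we now build a tree of assignments.

**Lemma 14 (Evaluation Lemma).** *From a quantified Boolean formula $\Psi=Q_1x_1\cdots Q_kx_k(C_1\wedge\dots\wedge C_m)$ with clauses $C_j$, one can compute in polynomial time a string $u$ of operators $[a],\langle a\rangle,[a^-]$ such that $\Psi$ is true iff $up\to p$ is valid in all labelled structures.*

*Proof.* The labels are $d,e_0,e_1,t,c_1,\dots,c_m$. Define
$$\begin{aligned}
G&=\langle d\rangle\,\mathsf{put}(e_0)\,[d^-]\,\langle d\rangle\,\mathsf{put}(e_1)\,[d^-]\,[d],\\
M_{j,i,b}&=[d]^i\,\mathsf{test}(e_b)\,[d]^{k-i}\,\mathsf{put}(c_j)\,[d^-]^k,\\
F&=[d]^k\,\mathsf{test}(c_1)\cdots\mathsf{test}(c_m),\\
E_i&=\begin{cases}[d^-]&\text{if }Q_i=\exists,\\ \mathsf{put}(t)\,\mathsf{test}(e_0)\,[d^-]\,[d]\,\mathsf{test}(e_1)\,\mathsf{test}(t)\,[d^-]&\text{if }Q_i=\forall.\end{cases}
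\end{aligned}$$
Let $M$ concatenate the blocks $M_{j,i,b}$ for which setting $x_i=b$ makes a literal of $C_j$ true. Put
$$u=G^k\,[d^-]^k\,M\,F\,E_k\cdots E_1,\qquad \chi_i=E_i\cdots E_1p,\qquad\chi_0=p.$$
Call $s\in\{0,1\}^{\le k}$ *winning* if the rest of $\Psi$ is true after assigning $s$ to the first $|s|$ variables. Strings of length $k$ are *leaves*.

**Suppose $\Psi$ is true**, and let $v\models up$ in any structure. A point satisfying $G\varphi$ has $S_d$-successors marked $e_0$ and $e_1$, both satisfying $\varphi$. We thus obtain points $v_s$, not necessarily distinct, such that $v_\varepsilon=v$, $v_sS_dv_{sb}$, and $v_{sb}$ is marked $e_b$. For every leaf $s$ we have $v_s\models[d^-]^kMF\chi_k$. Hence $v\models MF\chi_k$.

If $v\models M_{j,i,b}\varphi$, then for every leaf $s$ with $s_i=b$, the point $v_s$ is marked $c_j$ and satisfies $[d^-]^k\varphi$. Such a leaf exists, so $v\models\varphi$. Running through $M$, we find that $v\models F\chi_k$, and that $v_s$ carries all marks $c_j$ whenever $s$ is a winning leaf. So $v_s\models\chi_k$ for these leaves.

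We show by downward induction that $v_s\models\chi_{|s|}$ for all winning $s$. Let $s$ be winning, with $|s|=i-1$.

- If $Q_i=\exists$, some $sb$ is winning. Then $v_{sb}\models[d^-]\chi_{i-1}$, so $v_s\models\chi_{i-1}$.
- If $Q_i=\forall$, both $v_{s0}$ and $v_{s1}$ satisfy $\chi_i$. In particular $v_{s1}$ is marked $t$. Starting at $v_{s0}$, follow $E_i$ through $v_s$ to $v_{s1}$ and back to $v_s$. Each tested mark is present, so $v_s\models\chi_{i-1}$.

The empty string is winning, so $v\models p$.

**Suppose $\Psi$ is false.** Take the tree $\{0,1\}^{\le k}$, with $S_d$ the child relation. Give a node the mark $e_b$ iff it ends in $b$, the mark $t$ iff it is winning, and the mark $c_j$ iff it is a leaf satisfying $C_j$. Use a new successor point for each mark given. No point then has two $S_a$-predecessors. Make $p$ false everywhere.

Every winning $s$ satisfies $\chi_{|s|}$, by induction on $i=|s|$. The case $i=0$ is vacuous. If $Q_i=\exists$, the parent of $s$ is winning. If $Q_i=\forall$, then $s$ is marked $t$, and the tests in $E_i$ all succeed only if $s=s'0$ with $s'1$ winning. In that case $s'$ is winning, and it is the only point reached.

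Leaves carrying all marks $c_j$ are winning, so the root satisfies $F\chi_k$. If the root satisfies $\varphi$, it also satisfies $M_{j,i,b}\varphi$ for each block of $M$, because leaves with $s_i=b$ are marked $c_j$. Hence the root satisfies $MF\chi_k$, and every leaf satisfies $[d^-]^kMF\chi_k$. Finally, a node satisfies $G\varphi$ whenever both its children satisfy $\varphi$. Thus $up$ holds at the root, while $p$ fails there. ∎

### 4.2 Removing the Labels

We encode labels by zigzag paths, a device familiar from digraph homomorphism problems [3, 5]. Number the labels $1,\dots,r$ and put $H=r+4$. For $0\le a\le r$ let
$$Z_a=(0,1,\dots,a+2,\ a+3,\ a+2,\ a+3,\dots,H).$$
This sequence rises by unit steps, except for one descent from $a+3$ to $a+2$. For a label $a$, let $c(a)=(h_0,\dots,h_l)$ be $Z_a$ followed by the reversal of $Z_0$, with the entry $H$ shared.

Given a labelled structure, build an undirected graph $\Gamma$ whose vertices have heights. For each point $v$, take an edge $\{v^0,v^1\}$ with heights $0$ and $1$. For each triple $(v,a,v')$ with $vS_av'$, join $v^1$ to $v'^1$ by a path through new vertices of heights $h_2,\dots,h_{l-2}$. All these heights are at least $2$.

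**Lemma 15 (Walk Lemma).** *There is a walk from $v^0$ to $z$ with height sequence $c(a)$ iff $z=v'^0$ for some $v'$ with $vS_av'$. The same holds for the reversal of $c(a)$ and the converse of $S_a$.*

*Proof.* If $vS_av'$, follow the path added for this triple.

Conversely, the vertices of height at least $2$ on such a walk are consecutive. So they lie on the path added for a single triple $(x,b,y)$. The unique vertex of height $H$ divides this path into two sides. Read from bottom to top, the side at $x^1$ has shape $Z_b$, and the side at $y^1$ has shape $Z_0$.

The walk visits height $H$ exactly once. Its first half therefore traverses one side from bottom to top, and crosses every edge of that side in this direction. If the side has shape $Z_e$, one such crossing descends from $e+3$ to $e+2$. The first half has only one descent, so $e=a\ge1$. Hence $b=a$ and $x=v$.

The same argument, applied to the second half read backwards, shows that this half uses the side of shape $Z_0$. So $z=y^0$. The last assertion follows by reversing walks. ∎

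**Theorem 16 (One Sentence).** *Deciding whether $\mathsf{All}(uA,A)$ is valid, given a modality $u$, is PSPACE-complete over KB for $n\ge2$ and over KB4 for $n\ge3$. So is entailment in these cases. Deciding whether a string of past and future boxes and diamonds is factive in the minimal tense logic is also PSPACE-complete.*

*Proof.* We assign to each label $a$ a sequence $\pi(a)$ of agents. We then turn each labelled structure into a frame with worlds $\hat v$, for $v\in V$, so that:

> $(*)$ The $R_{\pi(a)}$-successors of $\hat v$ are exactly the $\hat v'$ with $vS_av'$. Its successors along the reversal of $\pi(a)$ are exactly the $\hat v'$ with $v'S_av$.

Unused agents receive the empty relation.

*Two agents, KB.* The worlds are the vertices of $\Gamma$, and $\hat v=v^0$. Let $R_i$ relate adjacent vertices whose larger height is congruent to $i$ modulo $2$. Let $\pi(a)$ list $\max(h_{j-1},h_j)\bmod2$ for $1\le j\le l$.

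At height $h$, agent $h\bmod2$ can only step down, and the other agent can only step up. The $\pi(a)$-paths from $\hat v$ are thus the walks with height sequence $c(a)$. The same holds for the reversals, so Lemma 15 gives $(*)$.

*Three agents, KB4.* The worlds are the *edges* of $\Gamma$, and $\hat v=\{v^0,v^1\}$. Let $R_i$ relate two edges, possibly equal, that share an endpoint of height congruent to $i$ modulo $3$. An edge has at most one such endpoint, so $R_i$ is symmetric and transitive. Let $\pi(a)$ list $h_j\bmod3$ for $0\le j\le l$.

Consider a $\pi(a)$-path $f_0,\dots,f_{l+1}$ from $\hat v$. Let $z_j$ be the endpoint shared by $f_j$ and $f_{j+1}$ whose height is congruent to $h_j$. Then $z_0=v^0$. The vertices $z_j$ and $z_{j+1}$ have different residues, so they are the two ends of $f_{j+1}$. Since $+1$ and $-1$ differ modulo $3$, induction shows that $z_j$ has height exactly $h_j$.

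By Lemma 15, $z_l=v'^0$ with $vS_av'$. The only edge at that vertex is $\hat v'$, so $f_{l+1}=\hat v'$. Conversely, the edges of such a walk, with the first and last repeated, form a $\pi(a)$-path. The reversal is treated identically, which proves $(*)$.

*Hardness.* In the string $u$ of Lemma 14, replace $[a]$ by $\Box_{\pi(a)}$, replace $\langle a\rangle$ by $\Diamond_{\pi(a)}$, and replace $[a^-]$ by the reversal of $\Box_{\pi(a)}$. The result $u^\sharp$ has polynomial length.

On a symmetric frame, reversing a sequence of agents gives the converse relation. If $u$ is factive, putting $S_a=R_{\pi(a)}$ therefore shows that $\mathsf{All}(u^\sharp A,A)$ is valid. If $u$ is not factive, $(*)$ transfers a countermodel, with one object that has $A$ at $\hat v$ iff $v\models p$. Truth of quantified Boolean formulas is PSPACE-complete [17], so hardness follows.

For tense logic, orient the edges of $\Gamma$ upwards. Translate each ascent in $c(a)$ by a future operator and each descent by a past operator, and do likewise for the reversal of $c(a)$. On every tense frame the two resulting relations are converses. Lemma 15 again gives $(*)$, with $\hat v=v^0$.

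*Membership.* By Lemma 3 it suffices to decide modal satisfiability. A symmetric transitive relation is the restriction of an equivalence relation to a subset. So replacing $\Box_i\varphi$ recursively by $q_i\to\Box_i(q_i\to\varphi)$, with fresh letters $q_i$, reduces KB4 to multi-agent S5, which is in PSPACE [6]. Concept satisfiability in $\mathcal{ALCQI}b$, which has inverse roles and unions of roles, is in PSPACE [18]. This covers tense logic. It also covers KB, by reading $R_i$ as the union of a role and its inverse. ∎

## 5 Frames without Symmetry

For the other four non-serial classes, we start from the encoding of exact cover by Donini et al. [2]. We adapt it to K45 and then add a layer of choice.

Put $i_k=k\bmod2$ if $n\ge2$, and $i_k=0$ if $n=1$. For a non-empty $S\subseteq\{1,\dots,N\}$, say that a position $k\le2N$ *belongs to* $S$ if $k\in S$ or $k-N\in S$. Let
$$t_S=O_1\cdots O_{2N}A,\qquad \beta=\Box_{i_1}\cdots\Box_{i_{2N}},$$
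where $O_k$ is $\Diamond_{i_k}$ if $k$ belongs to $S$, and $\Box_{i_k}$ otherwise. An *exact cover* in a family $\mathcal S$ is a subfamily that partitions $\{1,\dots,N\}$.

**Lemma 17 (Cover Lemma).** *If $\mathcal S$ has an exact cover, no object satisfies all terms in $\{t_S:S\in\mathcal S\}\cup\{\beta A,\beta\neg A\}$. Otherwise these terms hold together in a one-object model, which for $n\ge2$ can be taken to be a K45 model.*

*Proof.* Among the terms of an exact cover, exactly one has a diamond at each position. Following these diamonds keeps the remaining suffix of each of these terms true. After $2N$ steps we reach a world satisfying both $A$ and $\neg A$.

Suppose there is no exact cover. Call $S$ *alive* at a sequence $(S_1,\dots,S_k)$ if $S_j=S$ for each $j\le k$ belonging to $S$. Build a tree from the empty sequence. The children of a node $x$ of length $k<2N$ are the sequences $xS$ such that $S\in\mathcal S$ is alive at $x$ and $k+1$ belongs to $S$.

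No node has length $2N$. In such a node, $j\in S_{N+j}$ for each $j\le N$, and $j\in S_{N+j'}$ implies $S_{N+j'}=S_j$. So the sets in its second half would form an exact cover.

For $x$ of length $k$, let $R_{i_{k+1}}(x)$ be its set of children. If $n\ge2$ and $k\ge1$, also let $R_{i_k}(x)$ be the set of children of its parent. There are no other successors. For $n\ge2$, $xR_iy$ implies $R_i(x)=R_i(y)$, so the frame is K45.

The terms $\beta A$ and $\beta\neg A$ hold vacuously at the root. By downward induction, a node $x$ of length $k$ satisfies $O_{k+1}\cdots O_{2N}A$ whenever $S\in\mathcal S$ is alive at $x$. The case $k=2N$ is vacuous. At a diamond, use the child $xS$. At a box, $S$ stays alive at every child. Hence every $t_S$ holds at the root. ∎

The next lemma is known for K [16]. Appendix A proves it for all four classes.

**Lemma 18.** *Over K, K4, K5 and K45, deciding that a finite set of terms, read as modal formulas, is unsatisfiable is in NP.*

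**Theorem 19.** *Entailment is $\Pi^p_2$-complete over K for $n\ge1$, and over K4, K5 and K45 for $n\ge2$. One predicate suffices for hardness.*

*Proof.* To test the satisfiability of $\Sigma$, guess truth values for the terms in $\Sigma^*$ that make this formula true. Then use Lemma 18 to check that these values are jointly realizable. So satisfiability is in $\Sigma^p_2$, and entailment is in $\Pi^p_2$.

For hardness we use the $\Pi^p_2$-complete problem of deciding $\forall\bar x\exists\bar y\,\varphi$ with $\varphi$ in conjunctive normal form [19]. We may assume that every variable occurs in $\varphi$. We apply a standard exact cover construction (cf. [9]). The ground set consists of the variables, the clauses and the occurrences of literals. The available sets are:

- for each literal $\lambda$, the set $S_\lambda$ containing its variable and all occurrences of the opposite literal;
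- for each occurrence $o$ in a clause $C$, the sets $\{o\}$ and $\{o,C\}$.

Let $\mathcal S_0$ contain all these sets except $S_x$ and $S_{\neg x}$ for $x\in\bar x$. For an assignment $\alpha$ to $\bar x$, let $\mathcal S_\alpha$ add the sets $S_\lambda$ for the literals made true by $\alpha$.

An exact cover in $\mathcal S_\alpha$ selects one literal for each variable, which covers exactly the false occurrences. Each clause must then be covered together with one of its true occurrences, and singletons cover the rest. So $\mathcal S_\alpha$ has an exact cover iff $\alpha$ extends to a model of $\varphi$.

Put
$$\Sigma=\{\mathsf{All}(\neg t_S,t_S):S\in\mathcal S_0\}\cup\{\mathsf{All}(\neg t_{S_x},t_{S_{\neg x}}):x\in\bar x\}.$$
This says that each object satisfies all terms of some $\mathcal S_\alpha$. By Lemma 17, $\Sigma$ entails $\neg\mathsf{Some}(\beta A,\beta\neg A)$ iff every $\mathcal S_\alpha$ has an exact cover. For $n\ge2$ the countermodels are K45 models, so the reduction works for all four classes. ∎

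## 6 Conclusions and future work

With at least two agents, seriality is exactly the condition under which a class of the modal cube has a finite epistemic syllogistic in the sense of Definition 5. With one agent, the rule suggested by Li and Wang gives completeness in four further cases, and no finite set of rules does so for K or K4.

Theorem 12 does not exclude other kinds of calculi, such as those with variables ranging over modalities. Theorem 16 applies regardless of format. Unless NP = PSPACE, no proof system in the sense of Cook and Reckhow [1] has polynomial-size proofs of all valid sentences $\mathsf{All}(uA,A)$ over three-agent KB4.

We have not determined the complexity of two-agent KB4 or of one-agent K4. It would also be interesting to know whether multi-agent KB has an infinite axiomatization whose rules have a bounded number of premises.

## A Proof of Lemma 18

We define the *$i$-children* of a finite set $X$ of terms. There are none if no member of $X$ begins with $\Diamond_i$. Otherwise they are as follows.

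- **K.** For each $\Diamond_ig\in X$, take $\{g\}\cup\{h:\Box_ih\in X\}$.
- **K4.** Take the same sets, adding to each all terms $\Box_ih\in X$.
- **K5 and K45.** Write each $i$-term of $X$ as $\gamma h$, where $\gamma$ is a string of $i$-operators and the *body* $h$ is not an $i$-term. Call the term *universal* if $\gamma$ ends in a box, and *existential* otherwise. Call it *near* if $|\gamma|=1$ or the class is K45, and *far* otherwise. Let $Y$ contain the bodies of the universal terms, and $Y'$ the bodies of the far universal terms. The children are $Y$, the sets $Y\cup\{h\}$ for near existential $\gamma h$, and the sets $Y'\cup\{h\}$ for far existential $\gamma h$.

We claim that $X$ is satisfiable iff no descendant of $X$, including $X$ itself, contains a letter and its negation.

*Necessity.* It suffices to show that children of satisfiable sets are satisfiable. This is immediate for K and K4. For the other classes we use the standard description of Euclidean frames (see, e.g., [8]). If $R_i(w)\neq\emptyset$, there is a set $C\supseteq R_i(w)$ with $R_i(z)=C$ for all $z\in C$. If $R_i$ is also transitive, then $C=R_i(w)$. A near term thus quantifies its body over $R_i(w)$, and a far term quantifies its body over $C$. Every child is therefore satisfied in $C$.

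*Sufficiency.* For K and K4, take the descendants as worlds, with a letter true wherever it is a member. Let $R_i$ be the $i$-child relation, transitively closed in the case of K4. By induction on terms, each world satisfies its members.

For K5 and K45, use induction on the maximal length of a term. Take disjoint models of the children. For each $i$-child, add a new point that copies the valuation and the $R_j$-successors, for $j\ne i$, of a point satisfying that child. The child contains no $i$-terms, so the new point satisfies it whatever its $R_i$-successors are.

Make $R_i$ universal on the new points for the $i$-children. Add a root satisfying the literals of $X$. Its $R_i$-successors are the new points for $Y$ and for the near existential terms, and it has none if there are no $i$-children. The resulting frame is in the required class, and the root satisfies $X$.

*Length of a certificate.* We guess a path to a descendant containing a letter and its negation. Let $N$ be the total length of $X$. For K, K5 and K45, the maximal term length drops at every step, so paths have length at most $N$.

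For K4, consider a shortest path. The maximal term length never grows, and it drops over any two consecutive steps with different agents. So the agent changes at most $2N$ times. During a run of $i$-steps, the set of terms beginning with $\Box_i$ only grows, so it takes at most $N+1$ values. The next child is determined by this set and one of at most $N$ suffixes. A run without repetitions thus has at most $N(N+1)$ steps, and the whole path has polynomial length. ∎
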